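# The Price of the Spectral Gap in Decentralized Cooperative Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ agents who play the same $K$-armed stochastic bandit and communicate over a graph. Martínez-Rubio, Kanade and Rebeschini bound their total regret by the centralized rate plus $B\sum_k\Delta_k$. Here $B$ is of order $N\ln N/\sqrt{\ln(1/\lambda)}$, and $\lambda$ bounds the nontrivial eigenvalues of the communication matrix in absolute value. We determine how small $B$ can be. For symmetric matrices and fixed $K$, we give a gossip algorithm whose coefficient is asymptotically
$$\frac{N\ln N}{2K\operatorname{arccosh}(1/\lambda)},$$
up to a factor arbitrarily close to one. We prove that no algorithm improves on this order. The leading constant is optimal for infinitely many $\lambda$, and it is within 2% of optimal as $\lambda\to1$. The earlier theorem also covers nonsymmetric matrices with real eigenvalues. We show that no algorithm attains its bound in that generality: for every $\lambda$, the best coefficient is $N^2/K$ up to logarithmic factors.

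## 1 Introduction

Agents who face the same bandit problem can share the cost of exploring it. If observations travel one edge per round, however, each agent keeps pulling bad arms until enough evidence reaches her. Gossip algorithms measure this delay by the spectral gap of a communication matrix. We ask for the best regret guarantee that the spectral gap can provide.

**Problem Formulation.** We study bounds on the regret of the whole network of the form
$$R(T)\le a\sum_{k:\Delta_k>0}\frac{\sigma^2\ln(NT)}{\Delta_k}+B\sum_{k=1}^K\Delta_k. \tag{1}$$
For constant $a$, the first summand is the centralized rate, so $B$ is the price of the network. The guarantee stated for the DDUCB algorithm of Martínez-Rubio, Kanade and Rebeschini [13, Theorem 3.2] is (1) with
$$a=35,\qquad B=N(6C+1)+4,\qquad C=\left\lceil \frac{\ln(44N)}{\sqrt{2\ln(1/|\lambda_2|)}}\right\rceil. \tag{2}$$
Their lower bound on $B$ is of order $N/K+1$. As they observe, this leaves open a factor of $\min(K,N)\ln N/\sqrt{\ln(1/|\lambda_2|)}$ [13, Remark 3.3].

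**Main Contributions.** We settle the role of each part of this factor.

- The factor $K$ can be removed. Our algorithm sends $O(K)$ numbers per round and knows no more about the network than DDUCB does (Theorem 3.2).
- The factor $\ln N$ and the square root of the spectral gap are necessary, as a product, even for algorithms that know the graph and send unlimited messages (Theorem 4.2). At the values $\lambda=2\sqrt{d-1}/d$, our upper and lower bounds have the same leading constant (Corollary 4.3).
- Symmetry of the matrix, which [13] does not assume, is essential. We construct doubly stochastic matrices with a real spectrum and any given spectral gap on a graph of maximum degree four and diameter $\lfloor N/2\rfloor$. No algorithm satisfies (2) on these networks (Theorem 4.4).

**Future work.** We do not determine the exact constant for the other values of $\lambda$, and our bounds for nonsymmetric matrices differ by a factor of order $\ln^2N$. Unlike DDUCB, our algorithm needs the horizon $T$, and its constant $a$ is much larger. It would be useful to remove both drawbacks.

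### 1.1 Related Work

**Distributed Algorithms.** Scaman et al. [18] use Chebyshev acceleration in decentralized optimization. They show on paths that the square root of the spectral gap is needed, but paths do not produce a factor $\ln N$. Chebyshev polynomials also bound the diameter [6]. Lubetzky and Peres [11] show that typical distances in Ramanujan graphs are half that bound. This is the idea behind our mixing step, which stops at about half the length needed for entrywise accuracy.

It is well known that eigenvalues do not control the norm of a nonsymmetric matrix. Mehta and Schulman [14] construct doubly stochastic matrices with all nontrivial eigenvalues zero and edge expansion at most $N^{-1/2}$. A regret lower bound needs large distances in the undirected support, which small expansion does not imply. Our example combines known ingredients. Its swap probabilities occur in exact shuffling [1]. Its nilpotency is an instance of a fact about over-relaxation for tridiagonal systems [8]. It was suggested by the singular damping of Castro and Cox [5] for the wave equation.

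**Decentralized Bandits.** The model was studied by Landgren et al. [10] before [13]. Madhushani et al. [12] prove network-dependent minimax lower bounds. The closest later work is by Barnea, Lancewicki and Mansour [4]. For rewards in $[0,1]$, they obtain additive terms of order $N(D\ln K+K)$, where $D$ is the diameter, and $N(K^2+K\sqrt{\ln T})$. They also prove a lower bound of order $\sqrt K$ on individual regret. Spectral lower bounds are known for adversarial losses that differ between agents [17, 20]. These results do not determine $B$ in (1).

Our algorithm is a form of phased elimination [2]. Lancewicki et al. [9] showed that, under delayed feedback, elimination saves a factor $K$ over UCB. Schlisselberg et al. [19] obtain a penalty of the order of the delay times the average gap times $\ln K$. Our analysis loses neither this multiplicative $\ln K$ nor a constant factor in $B$. Our lower bounds apply the change of measure of [3] to the observations that can have reached an agent, in the spirit of [4].

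## 2 Model and Problem Formulation

The agents are the $N\ge2$ nodes of a connected undirected graph $G$. In each round $t\le T$, agent $i$ pulls an arm $I_{t,i}$ out of $K\ge2$, observes her reward, and exchanges messages with her neighbors. Rewards are drawn independently. Those of arm $k$ have mean $\mu_k$ and are subgaussian with variance proxy $\sigma^2$. We write $\Delta_k=\max_l\mu_l-\mu_k$ and
$$R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\Delta_{I_{t,i}}.$$
For $a\ge1$ and $B\ge0$, an algorithm *has an $(a,B)$-bound at horizon $T$* if (1) holds for every such instance.

As in [13], a *communication matrix* for $G$ is a matrix $P$ with the following properties:

- $P_{ij}=0$ whenever $i\ne j$ are not adjacent;
- every row and every column sums to one;
- its eigenvalues are real and satisfy $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$.

All the matrices we construct are also nonnegative. Throughout, $\lambda\in(0,1)$ is an upper bound on $|\lambda_2|$, and
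$$\theta=\operatorname{arccosh}(1/\lambda).$$
Since $\cos x\cosh x\le1$ on $[0,\pi/2]$, we have
$$\theta\ge\arccos\lambda\ge\sqrt{2(1-\lambda)}. \tag{3}$$
As $\lambda\to1$, all three quantities are asymptotic to $\sqrt{2\ln(1/\lambda)}$.

In our upper bound, an agent knows $N,K,T,\sigma,\lambda$ and her own row of $P$. She needs neither an identifier nor shared randomness. In our lower bounds, the agents may know $G$ and $T$, share randomness and send arbitrary messages.

## 3 Algorithm

Let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$. Put $q_r(x)=\mathcal T_r(x/\lambda)/\mathcal T_r(1/\lambda)$ and $J=\mathbf 1\mathbf 1^\top/N$. The following facts are standard [6, 18]. All proofs are in Appendix A.

**Lemma 3.1.** *Let $P$ be a symmetric communication matrix with $|\lambda_2|\le\lambda$. Then $\|q_r(P)-J\|_2<2e^{-r\theta}$. The agents can apply $q_r(P)$ to a vector in $r$ rounds, with one number per message. The diameter of $G$ is at most $\lceil\ln(2N)/\theta\rceil$.*

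DDUCB mixes until every entry of $q_r(P)$ is close to $1/N$ in relative terms. This is more than estimation requires, because the variance of a weighted mean depends on the Euclidean norm of the weights. For fixed $K$, about half as many rounds are enough. We also make the first sampling period a small fraction of the mixing time. The first estimates are then accurate enough that all later delays are cheap.

Given $\varepsilon\in(0,1]$, set
$$r=\left\lceil\frac{\ln(32NK)}{2\theta}\right\rceil,\qquad m_s=4^s\left(\frac{\varepsilon Nr}{K}+32\ln\frac{10K}{\varepsilon}\right),\qquad \rho_s=\sqrt{\frac{60\sigma^2\ln(NT)}{m_s}}.$$
To *play from* a set means to pull a uniformly random arm of it, independently in each round.

---

**Algorithm 1.** Decentralized Phased Elimination (DPE) at node $i$.

Let $S_0=\{1,\dots,K\}$. Run stages $s=0,1,\dots$ until $T$ rounds have passed.

1. **Sample.** Play from $S_s$ for $h_s=\lceil m_s|S_s|/N\rceil$ rounds. Let $n_i^k$ be the number of pulls of arm $k$ in these rounds, and $y_i^k$ their total reward. Put $M_s=Nh_s/|S_s|$.
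2. **Mix.** Play from $S_s$ for $r$ rounds. Meanwhile, for each $k\in S_s$, compute $\hat n_i^k=N(q_r(P)n^k)_i$ and $\hat y_i^k=N(q_r(P)y^k)_i$.
3. **Shortlist.** If $\hat n_i^k<M_s/4$ for some $k\in S_s$, put $S_{s,i}=S_s$. Otherwise put $\hat\mu_i^k=\hat y_i^k/\hat n_i^k$ and
$$S_{s,i}=\{k\in S_s:\hat\mu_i^k\ge\max_{l\in S_s}\hat\mu_i^l-2\rho_s\}.$$
4. **Agree.** Play from $S_{s,i}$ for $2r$ rounds. Start with $U_i=S_{s,i}$, and in each round intersect $U_i$ with the neighbors' sets $U_j$. At the end, put $S_{s+1}=U_i$ if this set is nonempty, and $S_{s+1}=S_s$ otherwise.

---

By Lemma 3.1, the diameter is at most $2r$. Step 4 therefore ends with $U_i=\bigcap_jS_{s,j}$ at every node, so all agents hold the same $S_{s+1}$. Each message contains at most $2K$ numbers.

**Theorem 3.2 (Regret of DPE).** *Let $P$ be a symmetric communication matrix with $|\lambda_2|\le\lambda$. For every $T$, DPE has an $(a,B)$-bound at horizon $T$ with*
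$$a=\frac{20480}{\varepsilon^2},\qquad B=\frac NK\left((1+2\varepsilon)\left\lceil\frac{\ln(32NK)}{2\theta}\right\rceil+1\right)+32\ln\frac{10K}{\varepsilon}+3.$$

**Remark 3.3 (Variants of DPE).** If a message can hold only $L$ numbers, slow down steps 2 and 4 by the factor $\lceil2K/L\rceil$. The proof is unchanged once $r$ is multiplied by this factor in $m_s$ and in $B$. With one number per message we get $B=O(Nr+\ln K)$. For $K\le N$, this is at most the order that (2) gives with $2K$ numbers per message.

## 4 Lower Bounds

Both of our lower bounds use the following lemma. It shows that each round adds about $N/K$ to $B$ until agents have heard from a substantial part of the network.

**Lemma 4.1.** *Let $1\le\tau\le T$ be an integer, and suppose that every ball of radius $\tau$ in $G$ has at most $V$ nodes. Then every $(a,B)$-bound at horizon $T$ satisfies*
$$B\ge(1-2\eta)\frac{N\tau}{K},\qquad\text{where }\eta=\left(\frac{aV\ln(NT)}{N}\right)^{1/3}.$$

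We therefore want networks whose balls grow as slowly as their spectral gap allows. We build them from Ramanujan graphs. For $d\ge3$, put
$$\xi_d=\frac{2\sqrt{d-1}}{d},\qquad \phi_d=\arccos\xi_d.$$

**Theorem 4.2 (Symmetric matrices).** *Fix $d\ge3$. For every sufficiently large even $\nu$ and every odd $\ell\ge1$, there is a graph on $N=d\ell\nu$ nodes, of maximum degree at most $d^2$, with the following properties.*

1. *It has a symmetric nonnegative communication matrix with $|\lambda_2|\le\cos(\phi_d/\ell)$.*
2. *For all $K\ge2$, $T\ge N$ and $\varepsilon\in(0,1/2)$, every $(a,B)$-bound at horizon $T$ satisfies*
$$B\ge(1-2\varepsilon)\frac{N\ell}{K}\left\lfloor\log_{d-1}\frac{\varepsilon^3\nu}{3a\ln(NT)}\right\rfloor.$$

For example, take $d=3$, $T=N$, a large constant $a$, and $\ell\le N^{1-c}$ for a fixed $c>0$. With $\lambda=\cos(\phi_3/\ell)$, Theorems 3.2 and 4.2 show that the best coefficient on these networks is
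$$B=\Theta\left(\frac{N\ln N}{K\sqrt{1-\lambda}}\right)\qquad\text{for all }2\le K\le N.$$
This covers spectral gaps from a constant down to order $N^{-2+2c}$.

For fixed $K$ and $\lambda$ we can also compare leading constants. Let $B^*(N,K,\lambda,a)$ be the infimum of all $B$ with the following property: on every $N$-node graph that has a symmetric communication matrix with $|\lambda_2|\le\lambda$, and at every horizon, some algorithm has an $(a,B)$-bound. Define
$$\beta_K(\lambda)=\inf_{a\ge1}\ \limsup_{N\to\infty}\ \frac{K\,B^*(N,K,\lambda,a)}{N\ln N}.$$

**Corollary 4.3 (The leading constant).** *For every $K\ge2$ and $\lambda\in(0,1)$,*
$$\frac{0.32}{2\theta}\le\beta_K(\lambda)\le\frac1{2\theta}.$$
*Moreover:*

1. *If $\lambda=\xi_d$ for an integer $d\ge3$, then $\beta_K(\lambda)=1/(2\theta)=1/\ln(d-1)$.*
2. *$\lim_{\lambda\to0}2\theta\beta_K(\lambda)=1$.*
3. *$\liminf_{\lambda\to1}2\theta\beta_K(\lambda)\ge2\arcsin(1/3)/\ln2>0.98$.*

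We now drop symmetry. Let $G_N$ be the square of the path: its nodes are $1,\dots,N$, and distinct nodes $i,j$ are adjacent when $|i-j|\le2$.

**Theorem 4.4 (Matrices with real eigenvalues).** *Let $N\ge3$.*

1. *$G_N$ has a nonnegative communication matrix with eigenvalues $1,0,\dots,0$.*
2. *For every $\lambda\in(0,1)$, $G_N$ has a communication matrix with $N$ distinct positive eigenvalues and $\lambda_2=\lambda$. Its entries are positive on the diagonal and in both directions of every edge.*
3. *For $T\ge N$, every $(a,B)$-bound on $G_N$ at horizon $T$ satisfies*
$$B\ge\frac{N}{2K}\left\lfloor\frac{N}{320\,a\ln(NT)}\right\rfloor.$$
4. *On every connected graph, DPE run with lazy Metropolis weights has an $(a,B)$-bound with $a=O(1)$ and $B=O(N^2\ln(NK)/K+\ln K)$.*

In the worst case, then, a real spectrum with a large gap guarantees no more than connectivity does, up to logarithmic factors.

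**Remark 4.5 (Comparison with previous work).** For symmetric matrices, let $N\to\infty$ and then $\lambda\to1$. Corollary 4.3 shows that the coefficient $B$ in (2) can be divided by a factor approaching $12K$, at the cost of a larger constant $a$. It cannot be divided by $12.3K$, whatever constant $a$ is used.

For nonsymmetric matrices, take $K=2$, $\lambda=1/2$ and $T=N$ in Theorem 4.4. Then (2) asserts $B=O(N\ln N)$, whereas every algorithm needs $B=\Omega(N^2/\ln N)$. So [13, Theorem 3.2] needs a further hypothesis, and diagonalizability is not enough. The step that fails is in the proof of [13, Lemma 3.1], where $\|q_C(P)-J\|_2$ is bounded through eigenvalues. That step is valid for symmetric matrices, which include those in the experiments of [13]. If a nonsymmetric $P$ satisfies $\|P-J\|_2\le\lambda$, one can apply Theorem 3.2 to $(P+P^\top)/2$.

Our lower bounds are consistent with the graph-independent bound of [4], whose additive term does not shrink with the gaps. That bound can be better than (1) when the gaps are large. For fixed $K,\lambda$ and $T=N$, our hard instances have gaps of order $\sigma/\sqrt N$. On them, DPE has regret $O(\sigma\sqrt N\ln N)$, while the additive term of [4] is at least $N$.

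## A Proofs

### A.1 Proof of Theorem 3.2

For the analysis, let the algorithm continue after round $T$. We first show that the shortened mixing step gives good estimates.

**Lemma A.1.** *Fix a stage $s$ and condition on everything that precedes it.*

1. *For each agent $i$ and arm $k\in S_s$, the probability that both $\hat n_i^k\ge M_s/4$ and $|\hat y_i^k/\hat n_i^k-\mu_k|>\rho_s$ is at most $2(NT)^{-3}$.*
2. *Let $Z_s$ be the event that $\hat n_i^k<M_s/4$ for some $i$ and some $k\in S_s$. Then $\mathbb P(Z_s)\le Ke^{-m_s/8}$.*

*Proof.* Fix $i$ and $k$. Write $M=M_s\ge m_s$, $n_j=n_j^k$, $n=\sum_jn_j$ and $Nq_r(P)_{ij}=1+e_j$. Then $\hat n:=\hat n_i^k=\sum_j(1+e_j)n_j$. Lemma 3.1 gives
$$\sum_je_j^2\le4N^2\exp(-2r\theta)\le\frac N{8K}.$$
Since $n_j\le h_s\le KM/N$, it follows that
$$\sum_je_j^2n_j\le M/8. \tag{4}$$

For part 1, condition also on the arms chosen in step 1. These choices determine $\hat n$ and do not depend on the rewards of that step. If $\hat n\ge M/4$, then (4) gives
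$$\sum_j(1+e_j)^2n_j=2\hat n-n+\sum_je_j^2n_j\le\tfrac52\hat n.$$
Hence $\hat y_i^k/\hat n-\mu_k$ is centered and subgaussian, with variance proxy at most $5\sigma^2/(2\hat n)\le10\sigma^2/m_s$. Its absolute value exceeds $\rho_s$ with probability at most $2\exp(-m_s\rho_s^2/(20\sigma^2))=2(NT)^{-3}$.

For part 2, the count $n$ is binomial with mean $M$, so $\mathbb P(n<M/2)\le e^{-M/8}$. If $n\ge M/2$, then Cauchy–Schwarz and (4) give
$$|\hat n-n|\le\sqrt{nM/8}\le n/2.$$
In that case $\hat n_i^k\ge M/4$ for all agents $i$ simultaneously. A union bound over $k$ finishes the proof. $\square$

*Proof (Theorem 3.2).* Write
$$\Sigma=\sum_k\Delta_k,\qquad H=\sum_{k:\Delta_k>0}\frac{\sigma^2\ln(NT)}{\Delta_k},\qquad Q=\frac{Nr}K,$$
and let $K_+$ be the number of suboptimal arms. If $K>NT$, then $h_0>T$ and $R(T)=NT\Sigma/K\le\Sigma$. So assume $K\le NT$.

Charge each play from a set $S$ the cost $\bar\Delta(S)=|S|^{-1}\sum_{k\in S}\Delta_k$. The regret is the expected total cost of the first $T$ rounds. Steps 1 and 2 of stage $0$ cost
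$$\frac{N(h_0+r)}K\,\Sigma\le\left(m_0+\frac NK+Q\right)\Sigma. \tag{5}$$
Divide the later rounds into blocks. Block $s\ge0$ consists of step 4 of stage $s$ and steps 1 and 2 of stage $s+1$. Only blocks with $s<T$ can begin before the horizon.

*Inaccurate estimates.* Let $F$ be the union of the events in Lemma A.1(1) over all agents, arms and stages $s<T$. Then $\mathbb P(F)\le 2NKT(NT)^{-3}\le2/(NT)$. So $F$ contributes at most $2\Sigma$ to the regret. Outside $F$, induction on $s$ shows that every shortlist contains every optimal arm.

*Typical blocks.* Outside $F\cup Z_s$, every arm kept in step 3 of stage $s$ has $\Delta_k\le4\rho_s$. Thus each set $S$ used in block $s$ has all its gaps at most $4\rho_s$ and contains all $K-K_+$ optimal arms. Consequently,
$$\bar\Delta(S)\le4\rho_s\left(1-\frac{K-K_+}{|S|}\right)\le4\rho_s\frac{K_+}K.$$
We have $Nh_{s+1}\le m_{s+1}|S_{s+1}|+N$ and $3r+1\le4r$. The cost of block $s$ is therefore at most
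$$m_{s+1}\sum_{k:\Delta_k\le4\rho_s}\Delta_k+16Q\rho_sK_+. \tag{6}$$

A suboptimal arm $k$ appears in the first summand only while $m_s\le960\sigma^2\ln(NT)/\Delta_k^2$. Summed over $s$, the first summands are thus at most $4\cdot\frac43\cdot960\,H=5120H$.

Since $\rho_s=2^{-s}\rho_0$, the second summands add up to at most $32Q\rho_0K_+$. The AM–GM inequality and $m_0\ge\varepsilon Q$ give
$$32Q\rho_0K_+\le\sum_{k:\Delta_k>0}\left(\varepsilon Q\Delta_k+\frac{256Q\rho_0^2}{\varepsilon\Delta_k}\right)\le\varepsilon Q\Sigma+\frac{15360}{\varepsilon^2}H.$$

*Blocks with too few samples.* On $Z_s$, block $s$ costs at most $(m_{s+1}+4Nr)\Sigma$. Since $Nr\le Km_s/\varepsilon$, this is at most $(8K/\varepsilon)m_s\Sigma$. We have $xe^{-x/16}\le6$ for $x\ge0$, and $e^{-m_0/16}\le\varepsilon^2/(100K^2)$. By Lemma A.1(2), the expected cost of these blocks is at most
$$\frac{8K^2}{\varepsilon}\,\Sigma\sum_{s\ge0}m_se^{-m_s/8}\le\frac{48K^2}{\varepsilon}\,\Sigma\sum_{s\ge0}e^{-m_s/16}\le\frac{96K^2}{\varepsilon}e^{-m_0/16}\,\Sigma\le\Sigma.$$

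Adding these contributions to (5) yields
$$R(T)\le\left(5120+\frac{15360}{\varepsilon^2}\right)H+\left(m_0+\frac NK+(1+\varepsilon)Q+3\right)\Sigma.$$
Substituting the value of $m_0$ proves the theorem. $\square$

### A.2 Proof of Theorem 4.2

We use the following result of [7]. *For each $d\ge3$ and every sufficiently large even $\nu$, there is a simple $d$-regular graph $X$ on $\nu$ vertices whose random walk matrix has all its eigenvalues in $[-\xi_d,\xi_d]$, except for a simple eigenvalue $1$.* When $d-1$ is a prime power, infinitely many such graphs were already constructed in [15].

*The network.* Replace each edge of $X$ by a path with $\ell$ edges, and call the resulting graph $X'$. We refer to the original vertices as *branch vertices*. Next, replace each vertex $u$ of $X'$ by $\deg u$ agents, called its copies. For each edge $uv$ of $X'$, join every copy $i$ of $u$ to every copy $j$ of $v$, and set
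$$P_{ij}=\frac1{\deg u\,\deg v}.$$
All other entries are zero. The resulting graph $G$ has $d\ell\nu$ nodes and maximum degree at most $d^2$. The matrix $P$ is symmetric and its rows sum to one.

*The spectrum.* The range of $P$ consists of vectors that are constant on the copies of each vertex. On such vectors, $P$ acts as the simple random walk on $X'$. It is therefore enough to bound the eigenvalues of this walk. Its eigenvalue $1$ is simple because $X'$ is connected. For the others we use the classical relation between a graph and its subdivision.

Let $f$ be an eigenfunction with eigenvalue $x\in[-1,1)$. Suppose first that $f$ vanishes at all branch vertices. On some subdivided edge it is then a nonzero solution of
$$f_{t-1}+f_{t+1}=2xf_t,\qquad f_0=f_\ell=0.$$
Hence $x=\cos(k\pi/\ell)$ for some $0<k<\ell$, and $|x|\le\cos(\pi/\ell)\le\cos(\phi_d/\ell)$.

Suppose now that $f$ does not vanish at all branch vertices. For a branch vertex $u$, let $g_t$ be the average of $f$ at position $t$ along the $d$ paths that leave $u$. Then $g_1=xg_0$, and $g_{t+1}=2xg_t-g_{t-1}$ for $0<t<\ell$. So $g_\ell=\mathcal T_\ell(x)f(u)$. This holds for every $u$, so $\mathcal T_\ell(x)$ is an eigenvalue of the walk on $X$.

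Since $\ell$ is odd, $\mathcal T_\ell(-1)=-1$, which excludes $x=-1$. If $|x|=\cos\psi$ with $0<\psi<\phi_d/\ell$, then $|\mathcal T_\ell(x)|=\cos(\ell\psi)\in(\xi_d,1)$, which is also excluded. This proves part 1.

*The balls.* Assign each agent to the branch vertex nearest to the vertex she is a copy of. This branch vertex is at distance at most $(\ell-1)/2$, and each branch vertex receives exactly $d\ell=N/\nu$ agents.

Suppose two agents are within distance $j\ell$ in $G$. Their branch vertices are then within distance $j\ell+\ell-1$ in $X'$, and hence within distance $j$ in $X$. A ball of radius $j$ in $X$ has at most $3(d-1)^j$ vertices. So balls of radius $j\ell$ in $G$ have at most $V=3(d-1)^jN/\nu$ nodes.

Take
$$j=\left\lfloor\log_{d-1}\frac{\varepsilon^3\nu}{3a\ln(NT)}\right\rfloor.$$
If $j\le0$, part 2 is trivial. Otherwise $\tau=j\ell\le N\le T$, and Lemma 4.1 applies with $\eta\le\varepsilon$. $\square$

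### A.3 Proof of Theorem 4.4

*Part 1.* Put $n=N-1$ and $u_j=\mathbf e_j-\mathbf e_{j+1}$ for $1\le j\le n$. For $p\in(0,1)^n$, define
$$W_{\rm o}=I-\sum_{j\text{ odd}}p_ju_ju_j^\top,\qquad W_{\rm e}=I-\sum_{j\text{ even}}p_ju_ju_j^\top,\qquad P=W_{\rm o}W_{\rm e}.$$
Each factor swaps disjoint pairs $(j,j+1)$ with probabilities $p_j$, so it is tridiagonal and doubly stochastic. Hence $P$ is doubly stochastic and $P_{ij}=0$ for $|i-j|>2$.

The vectors $u_j$ form a basis of $\mathbf 1^\perp$. List the odd indices first. Let $D_{\rm o}$ and $D_{\rm e}$ be the diagonal matrices of the odd and even $p_j$. For odd $i$ and even $j$, let $E_{ij}=1$ if $|i-j|=1$, and $E_{ij}=0$ otherwise. In this basis the two factors act on $\mathbf 1^\perp$ as
$$A_{\rm o}=\begin{pmatrix}I-2D_{\rm o}&D_{\rm o}E\\0&I\end{pmatrix},\qquad A_{\rm e}=\begin{pmatrix}I&0\\D_{\rm e}E^\top&I-2D_{\rm e}\end{pmatrix}.$$
Direct multiplication gives
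$$\begin{pmatrix}I&-D_{\rm o}E\\0&I\end{pmatrix}(xI-A_{\rm o}A_{\rm e})=\begin{pmatrix}(x-1)I+2D_{\rm o}&-xD_{\rm o}E\\-D_{\rm e}E^\top&(x-1)I+2D_{\rm e}\end{pmatrix}.$$
The first factor on the left has determinant one. The right side is tridiagonal when the indices are put back in their natural order. The characteristic polynomial of $P$ on $\mathbf 1^\perp$ is therefore $\chi_n$, where
$$\chi_j=(x-1+2p_j)\chi_{j-1}-x\,p_jp_{j-1}\chi_{j-2}, \tag{7}$$
with $\chi_0=1$, $\chi_{-1}=0$ and $p_0=0$.

Now choose
$$p_j=\frac j{j+1}.$$
Then $2p_j-1=p_jp_{j-1}$ for every $j$. By induction, (7) gives $\chi_j=x^j$. This proves part 1.

*Part 2.* We perturb this choice of $p$. Put $b_j=p_jp_{j-1}$ and $z_j=2p_j-1-b_j$. The Jacobian of $p\mapsto z$ is triangular, with diagonal entries $2-p_{j-1}>0$. So $z$ is a local system of coordinates, and the point of part 1 is $z=0$.

For $\psi_j=\chi_j-x\chi_{j-1}$, recurrence (7) reads
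$$\psi_j=b_j\psi_{j-1}+z_j\chi_{j-1},$$
where $b_1=0$ identically. At $z=0$ we have $\psi_j=0$ for all $j\ge1$. At that point, $\partial\psi_j/\partial z_i$ therefore equals $b_{i+1}\cdots b_j\,x^{i-1}$ for $j\ge i$, and is zero for $j<i$. Since $\chi_n=x^n+\sum_{j=1}^nx^{n-j}\psi_j$, we obtain
$$\frac{\partial\chi_n}{\partial z_i}\bigg|_{z=0}=\sum_{j=i}^nb_{i+1}\cdots b_j\,x^{n-j+i-1}.$$
The lowest nonzero term of this polynomial has degree $i-1$, so the $n$ derivatives are linearly independent. By the inverse function theorem, every real monic polynomial of degree $n$ close enough to $x^n$ equals $\chi_n$ for some $p\in(0,1)^n$. Choose one with $n$ distinct roots in $(0,\lambda)$.

Let $\mathcal L$ be the Laplacian of $G_N$, and replace $P$ by $(1-\delta)P+\delta(I-\mathcal L/5)$. The new matrix is doubly stochastic and has the required positive entries. Simple real eigenvalues stay simple and real under small real perturbations. So for small $\delta>0$, the nontrivial eigenvalues are still distinct and lie in $(0,\lambda)$. Finally, a convex combination with $I$ raises the largest of them to exactly $\lambda$.

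*Part 3.* Let $\tau=\lfloor N/(320a\ln(NT))\rfloor$. If $\tau=0$ there is nothing to prove. Otherwise, balls of radius $\tau$ in $G_N$ have at most $4\tau+1\le5\tau$ nodes, and Lemma 4.1 applies with $\eta\le1/4$.

*Part 4.* We recall the standard bound for lazy Metropolis weights (cf. [16]). Put $W_{ij}=1/(2\max(\deg i,\deg j))$ on the edges, and choose the diagonal so that the rows sum to one. The agents can exchange their degrees in the first round. The matrix $W$ is symmetric with diagonal entries at least $1/2$, so it is positive semidefinite.

A unit vector $x\perp\mathbf 1$ has two entries that differ by at least $N^{-1/2}$. Take a shortest path between the corresponding nodes. Every node is adjacent to at most three nodes of this path, so the degrees along it sum to at most $3N$. The sum of $1/W_{ij}$ over its edges is thus at most $12N$. Cauchy–Schwarz gives
$$\frac1N\le12N\,x^\top(I-W)x.$$
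We may therefore take $\lambda=1-1/(12N^2)$, and (3) gives $\theta\ge1/(\sqrt6N)$. Apply Theorem 3.2 with $\varepsilon=1$. $\square$

### A.4 Other proofs

*Proof (Lemma 3.1).* We have $q_r(1)=1$, and $|q_r(x)|\le1/\cosh(r\theta)<2e^{-r\theta}$ for $|x|\le\lambda$. The spectral theorem gives the norm bound. The three-term Chebyshev recurrence computes $q_r(P)v$ with $r$ multiplications by $P$, each of which takes one round. If $r\ge\ln(2N)/\theta$, every entry of $q_r(P)$ differs from $1/N$ by less than $1/N$ and is therefore nonzero. Hence any two nodes are within distance $r$. $\square$

*Proof (Lemma 4.1).* Put $\Delta=\eta\sigma\sqrt{K/(\tau V)}$. Under $\mathbb P_0$, all arms have law $\mathcal N(0,\sigma^2)$. Under $\mathbb P_k$, the mean of arm $k$ is changed to $\Delta$. Represent all the randomness of the algorithm by one seed.

Fix an agent $i$ and a round $t\le\tau$, and let
$$\mathcal C=\{(j,u):1\le u<t,\ \operatorname{dist}(i,j)\le t-u\}.$$
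This set has at most $\tau V$ elements. Messages cross one edge per round, so $I_{t,i}$ is a function of the seed and the rewards indexed by $\mathcal C$. By the triangle inequality, the action at each $(j,u)\in\mathcal C$ is likewise a function of the seed and earlier rewards indexed by $\mathcal C$.

Let $n_{\mathcal C}^k$ count the pulls of arm $k$ in $\mathcal C$. By the chain rule, the Kullback–Leibler divergence between the laws of these data under $\mathbb P_0$ and $\mathbb P_k$ is $\Delta^2\mathbb E_0[n_{\mathcal C}^k]/(2\sigma^2)$. Pinsker's inequality and Cauchy–Schwarz give
$$\frac1K\sum_k\mathbb P_k(I_{t,i}=k)\le\frac1K+\frac{\Delta}{2\sigma K}\sum_k\sqrt{\mathbb E_0[n_{\mathcal C}^k]}\le\frac1K+\frac\Delta{2\sigma}\sqrt{\frac{\tau V}K}=\frac1K+\frac\eta2.$$

Summing over $i$ and $t\le\tau$, we find an arm $k$ such that, under $\mathbb P_k$,
$$R(T)\ge N\tau\Delta\left(1-\frac1K-\frac\eta2\right)\ge(K-1)\Delta\,(1-\eta)\frac{N\tau}K.$$
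On the same instance, (1) gives
$$R(T)\le(K-1)\Delta\left(\frac{a\sigma^2\ln(NT)}{\Delta^2}+B\right)=(K-1)\Delta\left(\eta\frac{N\tau}K+B\right).$$
Comparing the two inequalities proves the lemma. $\square$

*Proof (Corollary 4.3).* Theorem 3.2 gives $\beta_K(\lambda)\le(1+2\varepsilon)/(2\theta)$ for every $\varepsilon\in(0,1]$, which proves the upper bound.

In Theorem 4.2, fix $a,d,\ell$ and put $T=N$. Let $\nu\to\infty$ and then $\varepsilon\to0$. This shows that
$$\beta_K(\lambda)\ge\frac{\ell}{\ln(d-1)}\qquad\text{whenever $\ell$ is odd and }\cos(\phi_d/\ell)\le\lambda. \tag{8}$$
At $\lambda=\xi_d$ we have $2\theta=\ln(d-1)$. So (8) with $\ell=1$ proves part 1.

If $\lambda<\xi_3$, choose $d\ge4$ with $\xi_d\le\lambda<\xi_{d-1}$. Then $2\theta>\ln(d-2)$, and (8) gives
$$2\theta\beta_K(\lambda)\ge\frac{\ln(d-2)}{\ln(d-1)}>\frac12.$$
This ratio tends to one as $\lambda\to0$, which proves part 2.

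If $\lambda\ge\xi_3$, let $\ell$ be the largest odd integer with $\cos(\phi_3/\ell)\le\lambda$. By (3), $\theta>\phi_3/(\ell+2)$. Since $\phi_3=\arcsin(1/3)$, inequality (8) with $d=3$ gives
$$2\theta\beta_K(\lambda)\ge\frac{2\arcsin(1/3)}{\ln2}\cdot\frac{\ell}{\ell+2}>0.32.$$
As $\lambda\to1$ we have $\ell\to\infty$, which proves part 3. The last two displays together give the lower bound for every $\lambda$. $\square$
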